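# Dimension-Free Conditioning of Matrix Cone Programs with Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Sun and Toh introduced matrix cone programming in the expectation that augmented Lagrangian methods could solve it at large scale. We confirm this in a random model: the constraint operator is Gaussian, the number of constraints is a fixed fraction of the dimension $d$, and the data carry Gaussian noise of fixed relative size. For the minimization of any normalized orthogonally invariant matrix norm, we prove that with probability $1-\exp(-\Omega(d))$ the KKT residual obeys an error bound on bounded sets whose constant depends neither on the norm nor on the matrix size. The same holds at bounded solutions of programs over products of spectral norm, nuclear norm, Ky Fan norm, second order and semidefinite cones, when the average dimension of the factors exceeds a constant. In these cases the alternating direction method of multipliers, started at the origin, reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, independently of $d$. Polyhedral cones behave differently: at their bounded solutions the error bound constant is, with high probability, at least of order $\sqrt d$.

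**Key Words:** matrix cones, error bounds, augmented Lagrangian methods, random convex programs

**AMS subject classifications:** 65K05, 90C22, 90C25, 60D05

## 1 Introduction

We begin with the problems to be studied and with the quantity that governs the speed of augmented Lagrangian methods on them.

Let $\mathcal X$ be a Euclidean space of dimension $d$, let $f$ be a closed proper convex function on $\mathcal X$, and let $\mathcal A:\mathcal X\to\mathbb R^p$ be linear and onto. Given $b,c\in\mathcal X$, consider

$$\min\{f(x)-\langle c,x\rangle \mid \mathcal Ax=\mathcal Ab\}. \tag{1}$$

Let $L$ be the range of $\mathcal A^*$, let $P$ and $Q$ be the orthogonal projectors onto $L$ and $L^\perp$, and put $q:=d-p$. The Karush–Kuhn–Tucker (KKT) conditions are

$$y\in\partial f(x),\qquad Px=Pb,\qquad Qy=Qc. \tag{2}$$

Let $\Pi$ be the proximal mapping of $f$. It is the metric projector when $f$ is the indicator function of a cone. The graph of $\partial f$ is parametrized by $x=\Pi(z)$, $y=z-\Pi(z)$, so the solutions of (2) correspond to the zeros of

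$$r(z):=P(\Pi(z)-b)+Q(z-\Pi(z)-c). \tag{3}$$

In its Douglas–Rachford form [14], the alternating direction method of multipliers (ADMM) with unit penalty is

$$z^{k+1}=z^k-r(z^k). \tag{4}$$

The *condition number* $\kappa(\bar z)\in[1,\infty]$ of a zero $\bar z$ is the least constant such that

$$\min\{\|z-\bar z\|,1\}\le\kappa(\bar z)\,\|r(z)\|\qquad\forall\,z\in\mathcal X. \tag{5}$$

If it is finite, then $\bar z$ is the only zero, and (4) converges from the origin at a linear rate determined by $\kappa(\bar z)$ and $\|\bar z\|$.

Call an orthogonally invariant norm on $\mathbb R^{m\times n}$, $m\le n$, *normalized* if its value at $[I_m\ 0]$ is $\sqrt m$. Examples are the multiples $\sqrt m\|\cdot\|_2$ and $\|\cdot\|_*/\sqrt m$ of the spectral and nuclear norms. We have three instances of (1) in mind.

**Matrix norm approximation.** Minimizing $\|B_0+\sum_{k=1}^q t_kB_k\|_2$ over $t$ is the case $f=\sqrt m\|\cdot\|_2$, $b=B_0$, $c=0$ and $L^\perp=\mathrm{span}\{B_1,\dots,B_q\}$.

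**Nuclear norm minimization.** Finding the matrix of least nuclear norm that matches linear measurements of a matrix $b$ is the case $f=\|\cdot\|_*/\sqrt m$, $c=0$.

**Matrix cone programming.** The matrix cone programs (MCP) of Ding, Sun and Toh [12] arise when $f$ is the indicator function of a product of symmetric cones and epigraphs of the Frobenius, $l_1$, $l_\infty$, spectral and nuclear norms. Semidefinite programming (SDP) is included.

The paper [12] asked whether large MCP problems can be solved efficiently. It proposed augmented Lagrangian methods, which had been successful for SDP [23, 31], and developed the necessary calculus of the projectors. Linear convergence of such methods is now known under calmness, quadratic growth or strict complementarity [9, 17, 19, 20], and for SDP strict complementarity is generic [3]. The constants in these results depend on the instance, and the results do not say how they grow with the dimension. The recent polynomial bound for a smoothing Newton method [10] matches that of interior point methods, so its iteration count grows with the rank of the cone.

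For random data, dimension-free rates and sharpness bounds are known in the recovery regime, where the solution equals a planted low rank matrix or is sought only up to statistical precision [2, 13, 25]. Outside that regime, Gaussian comparison and message passing describe the solution asymptotically [6, 28], and the rank distribution of a random SDP is known [4]. These results give no error bound at high accuracy. For random linear programs, the bound in [30] is polynomial in the dimension.

We work under the following assumptions. Throughout, a *Gaussian vector* has law $N(0,I/d)$, so that its norm is close to one. Fix $\delta\in(0,1/2]$.

- **(A1)** $\delta d\le p\le(1-\delta)d$, and $\mathcal A$ has independent $N(0,1/d)$ entries in an orthonormal basis. Thus $L$ is uniformly distributed.
- **(A2)** $b=b_0+\sigma g_1$, where $\|b_0\|\le1$ and $\delta\le\sigma\le1$.
- **(A3)** $c=c_0+\sigma g_2$, where $\|c_0\|\le 1$.

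Here $g_1,g_2$ are Gaussian vectors and $\mathcal A,g_1,g_2$ are independent. The function $f$ and the points $b_0,c_0$ are deterministic and otherwise arbitrary, as in smoothed analysis [27]. We shall prove that, with probability $1-\exp(-\Omega(d))$ and with constants depending only on $\delta$:

- under (A1) and (A2), if $f$ is any normalized orthogonally invariant norm and $c=0$, then $\|\bar z\|=O(1)$ and $\kappa(\bar z)=O(1)$ (Theorem 5.2);
- under (A1)–(A3), $\kappa(\bar z)=O(1)$ at every bounded solution of a program over a product of orthogonally invariant matrix cones of large enough average dimension, or over one such cone together with arbitrary cones of total dimension less than $\min\{p,q\}$ (Theorem 5.1);
- under (A1)–(A3), if $f$ is polyhedral, then $\kappa(\bar z)=\Omega(\sqrt d)$ at every bounded solution (Theorem 3.1).

In the first two cases ADMM and the augmented Lagrangian method need $O(\log(1/\varepsilon))$ iterations (Corollary 6.1). No assumption is made there on the rank of the solution or on gaps between its singular values. To our knowledge these are the first dimension-free high-accuracy bounds for random MCP or SDP outside the recovery regime.

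The reason for the dichotomy can be seen in the derivative formulas of [12]. For the $l_1$ and $l_\infty$ cones, the derivative $D$ of the projector is itself a projector. For the spectral norm cone, $D$ has eigenvalues strictly between $0$ and $1$ in directions that rotate the singular vectors. Heuristically, a suitably scaled random program has $\mathrm{Tr}\,D\approx p$, and it is stable if $\mathrm{Tr}\,D^2$ falls short of $p$ by a fraction of $d$. The rotations supply this margin.

Our proof makes this precise at all scales simultaneously. The comparison of a random program with a Gaussian denoising problem is familiar from [6, 28]. We derive a version for arbitrary events from the area formula. Combining such a Kac–Rice computation with a Gaussian comparison inequality follows the strategy of Celentano, Fan and Mei [7] for a different problem.

Section 2 collects the tools. Section 3 treats polyhedral cones. Section 4 proves an error bound for general convex functions at suitably curved solutions, and Section 5 shows that orthogonal invariance produces the curvature. Section 6 gives the consequences for algorithms, and Section 7 concludes.

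We use the following conventions.

- $C_0$ denotes an absolute constant, and $C\ge1$ a quantity bounded by an absolute power of $1/\delta$. Both may change from line to line. In proofs, $O(\cdot)$ hides absolute constants only.
- "With high probability" means with probability at least $1-\exp(-d/C)$, provided that $d\ge C$.
- Our hypotheses persist when $\delta$ decreases, so results may be applied with $1/C$ in place of $\delta$.
- $\|\cdot\|$ is the Euclidean (Frobenius) norm, $P_E$ is the orthogonal projector onto a subspace $E$, and $\alpha:=p/d$. Given $z$, we write $x=\Pi(z)$ and $y=z-x$.
- The exceptional events below are projections of Borel sets, hence universally measurable.

## 2 Preliminaries

### 2.1 The KKT residual

An *increment* at $z$ is a pair $(\xi,\zeta)$ with $y+\zeta\in\partial f(x+\xi)$. Equivalently, $\xi=\Pi(z+h)-\Pi(z)$ for $h=\xi+\zeta$. With $\Delta:=r(z+h)-r(z)=P\xi+Q\zeta$, monotonicity of $\partial f$ gives

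$$0\le\langle\xi,\zeta\rangle=\langle\Delta,h-\Delta\rangle. \tag{6}$$

Hence $\|\xi\|,\|\zeta\|\le\|h\|$, and $r$ is monotone and nonexpansive. At almost every $z$, the derivative $D:=\Pi'(z)$ exists, is symmetric and satisfies $0\preceq D\preceq I$. Then

$$J:=r'(z)=PD+Q(I-D)=\tfrac12\big(I+(2P-I)(2D-I)\big). \tag{7}$$

Define the nonnegative convex functions

$$B(\xi):=f(x+\xi)-f(x)-\langle y,\xi\rangle,\qquad B^*(\zeta):=f^*(y+\zeta)-f^*(y)-\langle x,\zeta\rangle,$$

where $f^*$ is the conjugate of $f$. For every increment, the subgradient inequality yields

$$B(\xi)\le\langle\xi,\zeta\rangle,\qquad B^*(\zeta)\le\langle\xi,\zeta\rangle. \tag{8}$$

**Definition 2.1** *A unit vector $e$ is a* primal $\eta$-flat direction *at $z$ if $B(te)\le\eta^2t^2$ for some $t\in(0,\eta]$. It is a* dual $\eta$-flat direction *if the same holds for $B^*$.*

*The point $z$ is* $\delta$-curved *if there is a seminorm $N\le\|\cdot\|$, with $\mathbb E\,N(g)\ge\delta$ for a Gaussian vector $g$, such that*

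$$N(\xi)+N(\zeta)\le\langle\xi,\zeta\rangle^{1/2}$$

*for all increments at $z$ with $\|\xi\|,\|\zeta\|\le\delta$.*

**Lemma 2.1** *Let $r(z)=0$, $0<\eta\le1$ and $\kappa(z)>16\eta^{-5}$. Then at $z$ there is a primal $\eta$-flat direction $e$ with $\|Pe\|\le\eta$, or a dual one with $\|Qe\|\le\eta$.*

**Proof.** Suppose there is neither. We claim that $\|r(z+h)\|\ge\eta^2\|h\|/4$ for $\|h\|\le\eta$. If this fails for $h=\xi+\zeta$, then (6) gives $\langle\xi,\zeta\rangle\le\eta^2\|h\|^2/4$. One of $\xi,\zeta$ has norm at least $\|h\|/2$. By (8), its direction is of the excluded kind. This proves the claim.

For a unit vector $e$ and $t\ge\eta$, monotonicity and (6) give

$$\|r(z+te)\|\ge\langle r(z+\eta e),e\rangle\ge\|r(z+\eta e)\|^2/\eta\ge\eta^5/16.$$

Thus $\kappa(z)\le16\eta^{-5}$. $\square$

### 2.2 Gaussian vectors and random subspaces

We use the following standard facts [11, 29], often without comment. Let $g$ be a Gaussian vector.

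- A 1-Lipschitz function of $g$ is within $t$ of its mean with probability at least $1-2\exp(-t^2d/2)$. With at least the same probability, $g$ is within distance $t$ of any given set of probability at least $1/2$.
- If $0\preceq D\preceq I$ and $t\le1$, then $|\langle g,Dg\rangle-\mathrm{Tr}\,D/d|\le t$ with probability at least $1-2\exp(-t^2d/C_0)$.
- The singular values of a $k\times l$ matrix with independent $N(0,1/d)$ entries, $k\le l$, are within $\sqrt{k/d}+t$ of $\sqrt{l/d}$ with probability at least $1-2\exp(-t^2d/2)$.
- The component $G$ of $g$ in a space of $m\times n$ matrices ($m\le n$), or of symmetric $n\times n$ matrices, satisfies $\mathbb E\|G\|_2^2\le C_0n/d$.

We also use a consequence of the area formula [15]. If $\Psi:\mathbb R^k\to\mathbb R^k$ is Lipschitz and a random vector $w$ has density $\varphi$, then

$$\Pr(w\in\Psi(S))\le\int_S\varphi(\Psi)\,|\det\Psi'|. \tag{9}$$

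The next lemma is Gordon's comparison inequality [16], in the form given in [28].

**Lemma 2.2** *Let $A\in\mathbb R^{k\times l}$, $g'\in\mathbb R^l$ and $g''\in\mathbb R^k$ have independent $N(0,1/d)$ entries. For compact $S\subset\mathbb R^l$, continuous $\psi$ and real $t$,*

$$\Pr\Big(\min_{w\in S}\{\|Aw\|+\psi(w)\}<t\Big)\le2\Pr\Big(\min_{w\in S}\{\|g''\|\|w\|-\langle g',w\rangle+\psi(w)\}\le t\Big).$$

For independent Gaussian vectors $g,g'$, the flow

$$g_t:=g\cos t+g'\sin t,\qquad g'_t:=-g\sin t+g'\cos t$$

preserves the law of the pair. The maximal ergodic inequality [21] therefore reads as follows.

**Lemma 2.3** *For a measurable set $\mathcal I$ of pairs and $\eta>0$,*

$$\Pr\Big(\sup_{\theta>0}\frac1\theta\int_0^\theta\mathbf 1_{\mathcal I}(g_t,g_t')\,dt>\eta\Big)\le\frac{\Pr((g,g')\in\mathcal I)}{\eta}.$$

Finally we need a determinant estimate.

**Proposition 2.1** *Fix $0\preceq D\preceq I$ and orthonormal vectors $e_1,e_2$, and let $d\ge3$. Let $L$ be uniform among the $p$-dimensional subspaces that contain $e_2$ and are orthogonal to $e_1$. Then the operator $J$ in (7) satisfies*

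$$\big(\mathbb E(\det J)^2\big)^{1/2}\le\exp(C_0d^{3/4})\binom dp^{-1}.$$

**Proof.** This is proved in the Appendix. $\square$

## 3 Programs over polyhedral cones

The result of this section covers the nonnegative orthant and the epigraphs of the $l_1$ and $l_\infty$ norms.

**Theorem 3.1** *Assume (A1)–(A3), and let $f$ be polyhedral. With high probability, every zero $\bar z$ with $\|\bar z\|\le1/\delta$ has $\kappa(\bar z)\ge\sqrt d/C$. Moreover, there are starting points $z^0\ne\bar z$ arbitrarily near $\bar z$ for which (4) satisfies*

$$\|z^k-\bar z\|\ge(1-C/d)^k\|z^0-\bar z\|\qquad\forall\,k.$$

**Proof.** The graph of $\partial f$ is a finite union of products of two polyhedra with orthogonal direction spaces. Hence, off a null set, $\Pi$ is locally affine and $D$ is the orthogonal projector onto a subspace $V$.

Given $L$, the vector $Pb+Qc$ has covariance $\sigma^2I/d$ and is normally distributed. The zeros of $r$ are its preimages under $z\mapsto Px+Qy$. By (9), almost surely $\Pi$ is affine near every zero and $J$ is nonsingular there.

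Fix $z$ off the null set, and let $s$ be the least singular value of $J$. Since $J=P$ on $V$ and $J=Q$ on $V^\perp$, we have $s=0$ unless $\dim V=p$. In that case $s$ is at most the least cosine of a principal angle between $V$ and $L$. The $k=\min\{p,q\}$ nontrivial squared cosines have density proportional to [1]

$$\prod_{i<j}|a_i-a_j|\prod_i a_i^{-1/2}(1-a_i)^{(d-2k-1)/2}.$$

For $0<t<1$, substitute $a_i=t^2+(1-t^2)a_i'$ and use $a_i\ge a_i'$. This gives $\Pr(s\ge t)\le(1-t^2)^{pq/2}$.

The ball of radius $1/\delta$ has volume at most $(2\pi\mathrm e/(\delta^2d))^{d/2}$, the density of $Pb+Qc$ is at most $(d/(2\pi\delta^2))^{d/2}$, and $|\det J|\le1$. By (9), some zero in this ball has $s\ge t$ with probability at most

$$(\sqrt{\mathrm e}/\delta^2)^d\exp(-t^2pq/2).$$

Take $t=C/\sqrt d$. Since $\kappa(\bar z)\ge1/s$, the first assertion follows.

By (7), $2J-I$ is orthogonal. So $J$ is normal and $J^*J+(I-J)^*(I-J)=I$. The eigenspace of $J^*J$ for $s^2$ is invariant under $I-J$, which multiplies lengths there by $\sqrt{1-s^2}$. Choose $z^0-\bar z$ small and in this eigenspace. $\square$

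## 4 Error bounds at curved solutions

In this section $f$ is arbitrary. We assume (A1) and (A2), and that $c$ has a density and is independent of $(\mathcal A,b)$. For any $z$ put

$$u:=x-b,\qquad v:=y-c,\qquad E:=\mathrm{span}\{u,v\}. \tag{10}$$

Then $z$ is a zero exactly when $u\in L^\perp$ and $v\in L$. Fix $\gamma\in[\delta,1/\delta]$. We call a zero *$\gamma$-balanced* if

$$\frac{\|u\|}{\gamma\sqrt\alpha},\ \frac{\|v\|}{\gamma\sqrt{1-\alpha}}\in[1,1+1/d].$$

We shall compare such zeros with the *denoising model*. In it, $b$ and $c$ are fixed, $z=b+c+\gamma g$ for a Gaussian vector $g$, and $u,v,E$ are given by (10). Let $\mathcal N$ be the event that each entry of the Gram matrix of $u/\gamma,v/\gamma$ is within $d^{-1/2}$ of the corresponding entry of $\mathrm{diag}(\alpha,1-\alpha)$.

**Proposition 4.1** *Let $\mathcal B$ be a measurable set of triples $(z,E,L')$, where $E$ is a plane and $L'\subset E^\perp$ has dimension $p-1$. Let $\chi(z,E)$ be the probability that $(z,E,L')\in\mathcal B$ for uniform $L'$. If $d\ge C$, the probability that some $\gamma$-balanced zero has $(z,E,L\cap E^\perp)\in\mathcal B$ is at most*

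$$\exp(Cd^{3/4})\sup_{b,c}\big(\mathbb E[\mathbf 1_{\mathcal N}\,\chi(z,E)]\big)^{1/2},$$

*where the expectation is taken in the denoising model.*

**Proof.** Let $\varphi_b,\varphi_c$ be the densities of $b,c$. For fixed $L$, apply (9) to

$$\Psi(z,u,v):=(x-u,\,y-v),\qquad (z,u,v)\in\mathcal X\times L^\perp\times L.$$

The preimages of $(b,c)$ correspond to the zeros of $r$. In the target coordinates $(Pb+Qc,Qb,Pc)$, the derivative of $\Psi$ is block triangular with diagonal blocks $J,-I,-I$.

Write $u=se_1$ and $v=te_2$ in polar coordinates, and average over $L$. The pair $(e_1,e_2)$ becomes a uniform orthonormal pair, and given this pair, $L=\mathbb Re_2\oplus L'$ with $L'$ uniform. Let $\omega_k$ be the area of the unit sphere in $\mathbb R^k$. By the Cauchy–Schwarz inequality in $L'$ and Proposition 2.1, the probability in question is at most

$$\exp(C_0d^{3/4})\binom dp^{-1}\omega_p\omega_q\iiint\mathbb E_{e_1,e_2}\big[\chi^{1/2}\varphi_b(x-se_1)\varphi_c(y-te_2)\big]s^{q-1}t^{p-1}\,ds\,dt\,dz, \tag{11}$$

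where $s,t$ range over the balanced values.

By (A2), the mean of $\varphi_b(w\pm\tau e_2)$ is at least $\varphi_b(w)\exp(-d\tau^2/(2\sigma^2))$. Therefore

$$\varphi_b(w)\le d\exp(C)\int_{-1/d}^{1/d}\varphi_b(w-\tau e_2)\,d\tau.$$

Insert this in (11), and now set $u=se_1+\tau e_2$ and $v=te_2$. This leaves $E$ unchanged, and the pair $(u,v)$ satisfies the condition defining $\mathcal N$. In these coordinates, Lebesgue measure on $\mathcal X^2$ is $\omega_d\omega_{d-1}s^{d-2}t^{d-1}ds\,dt\,d\tau$ times the law of $(e_1,e_2)$.

Write $\doteq$ for equality up to a factor between $d^{-C}$ and $d^C$. Stirling's formula gives $\omega_k\doteq(2\pi\mathrm e/k)^{k/2}$ and $\binom dp\doteq\alpha^{-p}(1-\alpha)^{-q}$. On the domain of integration,

$$s^{1-p}t^{-q}\doteq\gamma^{-d}\alpha^{-p/2}(1-\alpha)^{-q/2},\qquad\big|\|u+v\|^2/\gamma^2-1\big|\le C/d.$$

Consequently

$$\binom dp^{-1}\frac{\omega_p\omega_q}{\omega_d\omega_{d-1}}\,s^{1-p}t^{-q}\doteq\Big(\frac{d}{2\pi\mathrm e\gamma^2}\Big)^{d/2}\doteq\varphi_\gamma(u+v),$$

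where $\varphi_\gamma$ is the density of $\gamma g$. So (11) is at most

$$\exp(Cd^{3/4})\iiint\mathbf 1_{\mathcal N}\,\chi^{1/2}\,\varphi_\gamma(u+v)\,\varphi_b(x-u)\,\varphi_c(y-v)\,du\,dv\,dz.$$

Substitute $b=x-u$ and $c=y-v$, so that $u+v=z-b-c$. The integral becomes the average over $(b,c)$ of $\mathbb E[\mathbf 1_{\mathcal N}\chi^{1/2}]$ in the denoising model. Jensen's inequality finishes the proof. $\square$

We next control the flat directions in the denoising model. Write $L''$ for the orthogonal complement of $L'$ in $E^\perp$.

**Proposition 4.2** *Let $0<\eta\le1/C$ and $d\ge\eta^{-8}$. Let $\mathcal B$ consist of the triples for which $z$ is $\delta$-curved and the following fails:*

$$\begin{aligned}\mathrm{dist}(e,E)&\le C(\|P_{L'}e\|+\eta)&&\text{for all primal }\eta\text{-flat }e,\\ \mathrm{dist}(e,E)&\le C(\|P_{L''}e\|+\eta)&&\text{for all dual }\eta\text{-flat }e.\end{aligned} \tag{12}$$

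*Then $\mathbb E[\mathbf 1_{\mathcal N}\chi]\le C_0\eta^{-1}\exp(-\eta^2d/C_0)$ for all $b,c$. Here $C$ does not depend on $\eta$.*

**Proof.** *Step 1: regular pairs.* Let $g'$ be a Gaussian vector independent of $g$. Call $(g,g')$ *regular* if $D=\Pi'(z)$ exists and

$$|\langle g',Dg'\rangle-\langle g,u\rangle/\gamma|\le\eta(2+\|u\|^2/\gamma^2),\qquad\|P_EDg'\|\le\eta. \tag{13}$$

We claim that regularity fails with probability at most $C_0\exp(-\eta^2d/C_0)$. Conditionally on $g$, this bound holds for the failure of the second inequality and of $|\langle g',Dg'\rangle-\mathrm{Tr}\,D/d|\le\eta$. It remains to compare $\mathrm{Tr}\,D/d$ with $\langle g,u\rangle/\gamma$. This is an exponential form of Stein's identity; compare [5].

The map $\phi(g):=u/\gamma$ is 1-Lipschitz with derivative $D$. For $|t|\le1/2$, the map $g\mapsto g+t\phi(g)$ is thus a bi-Lipschitz bijection, and a change of variables gives

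$$\mathbb E\big[\det(I+tD)\exp(-dt\langle g,\phi\rangle-dt^2\|\phi\|^2/2)\big]=1.$$

Now $\det(I+tD)\ge\exp(t\,\mathrm{Tr}\,D-t^2d)$. Markov's inequality with $t=\pm\eta/2$ shows that

$$|\mathrm{Tr}\,D/d-\langle g,\phi\rangle|\le\eta(1+\|\phi\|^2)$$

with probability at least $1-2\exp(-\eta^2d/4)$. The claim follows.

Let $\mathcal M$ be the event that, for some $\theta>0$, the pair $(g_t,g_t')$ is irregular on more than a fraction $\eta$ of $[0,\theta]$. Lemma 2.3 gives

$$\Pr(\mathcal M)\le C_0\eta^{-1}\exp(-\eta^2d/C_0). \tag{14}$$

*Step 2: splitting $g'$ at every scale.* Fix $g$ such that $\mathcal N$ holds and $z$ is $\delta$-curved, with seminorm $N$. Since $\gamma g=u+v$, we have $\|g\|\le2$ and $\langle g,u\rangle/\gamma=\alpha+O(\eta)$. Suppose that $\mathcal M$ does not occur and that

$$\big|\|g'\|-1\big|\le\eta,\qquad\|P_Eg'\|\le\eta,\qquad N(g')\ge\delta-\eta. \tag{15}$$

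Given $g$, condition (15) fails with probability at most $C_0\exp(-\eta^2d/C_0)$.

Let $u_t,v_t,D_t$ correspond to $g_t$. For $0<\theta\le\eta$ put

$$\xi_\theta:=\frac{u_\theta-u}{\gamma\theta},\qquad\zeta_\theta:=\frac{v_\theta-v}{\gamma\theta}.$$

Then $\gamma\theta(\xi_\theta,\zeta_\theta)$ is an increment at $z$. Also $\|\xi_\theta\|,\|\zeta_\theta\|\le3$ and $\xi_\theta+\zeta_\theta=g'+O(\eta)$.

The vector $\xi_\theta$ is the mean over $[0,\theta]$ of the derivative of the 3-Lipschitz curve $u_t/\gamma$. At regular times this derivative is $D_tg_t'$, and the other times contribute $O(\eta)$. On $[0,\theta]$, each of $g_t$, $g_t'$, $u_t/\gamma$, $v_t/\gamma$ moves by $O(\eta)$. Thus (13) yields

$$\langle\xi_\theta,g'\rangle=\alpha+O(\eta),\qquad\langle\xi_\theta,u/\gamma\rangle=O(\eta),\qquad\langle\xi_\theta,v/\gamma\rangle=O(\eta).$$

Together with $\mathcal N$ and (15), this gives

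$$\langle\zeta_\theta,g'\rangle=1-\alpha+O(\eta),\qquad\|P_E\xi_\theta\|+\|P_E\zeta_\theta\|\le C\eta.$$

By curvature, $\langle\xi_\theta,\zeta_\theta\rangle^{1/2}\ge N(\xi_\theta+\zeta_\theta)\ge\delta-O(\eta)$. Hence

$$\|\xi_\theta\|^2=\langle\xi_\theta,g'\rangle-\langle\xi_\theta,\zeta_\theta\rangle+O(\eta)\le\alpha-\delta^2/2,$$

and similarly for $\zeta_\theta$. So for all $\theta\in(0,\eta]$,

$$\|\xi_\theta\|\le\sqrt\alpha-\delta^2/4,\qquad\|\zeta_\theta\|\le\sqrt{1-\alpha}-\delta^2/4. \tag{16}$$

*Step 3: flat directions.* Let $e$ be primal $\eta$-flat, with $B(te)\le\eta^2t^2$ and $0<t\le\eta$. Choose $\theta=\eta t/\gamma\le\eta$. Since $\eta t\zeta_\theta\in\partial B(\eta t\xi_\theta)$ and $B\ge0$,

$$\eta^2t^2\ge B(te)\ge\langle\eta t\zeta_\theta,\ te-\eta t\xi_\theta\rangle.$$

Therefore $\langle\zeta_\theta,e\rangle\le10\eta$. For $w:=e-P_Ee$ we obtain

$$\langle g',w\rangle\le\langle\xi_\theta,e\rangle+O(\eta)\le\langle\xi_\theta,w\rangle+C\eta\le(\sqrt\alpha-\delta^2/4)\|w\|+C\eta. \tag{17}$$

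Realize $L'$ as the row space of a Gaussian matrix $A:E^\perp\to\mathbb R^{p-1}$. Apply Lemma 2.2 to the closure of the set of these vectors $w$, which depends only on $g$, with $\psi(w)=-\delta^2\|w\|/4$. We have $\|g''\|\ge\sqrt\alpha-\eta$ and $\|A\|_2\le3$ except with probability $C_0\exp(-\eta^2d/C_0)$. So (17) implies

$$3\|P_{L'}e\|\ge\|Aw\|\ge\delta^2\|w\|/4-C\eta\qquad\text{for all primal }\eta\text{-flat }e,$$

except with probability $2\Pr(\mathcal M\mid g)+C_0\exp(-\eta^2d/C_0)$. This is the first line of (12).

For the second line, exchange $\xi_\theta,\alpha,B,L'$ with $\zeta_\theta,1-\alpha,B^*,L''$. Average over $g$ and use (14). $\square$

We now return to the random program. The next result says that a flat direction can be nearly invisible to the constraints only if it points along $u$ or $v$.

**Proposition 4.3** *Let $0<\eta\le1/C$ and $d\ge(C/\eta)^8$. With probability at least $1-\exp(-\eta^2d/C)$, every $\delta$-curved zero with $\|u\|,\|v\|\in[\delta,1/\delta]$ satisfies*

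$$\begin{aligned}\mathrm{dist}(e,\mathbb Ru)&\le C(\|Pe\|+\eta)&&\text{for all primal }\eta\text{-flat }e,\\ \mathrm{dist}(e,\mathbb Rv)&\le C(\|Qe\|+\eta)&&\text{for all dual }\eta\text{-flat }e.\end{aligned} \tag{18}$$

*Again $C$ does not depend on $\eta$.*

**Proof.** Replacing $(f,c)$ by $(\rho f,\rho c)$ replaces a KKT pair $(x,y)$ by $(x,\rho y)$ and $(u,v)$ by $(u,\rho v)$. Cover $[\delta,1/\delta]$ by intervals whose endpoints have ratio $1+1/d$. This produces a deterministic list of at most $Cd^2$ pairs $(\rho,\gamma)\in[1/C,C]^2$ such that every zero under consideration becomes $\gamma$-balanced after one of the scalings.

The scaling multiplies $B$ and $B^*$ by $\rho$, and $\zeta$ by $\rho$. So $\eta$-flat directions remain $C\eta$-flat. A $\delta$-curved point remains $1/C$-curved, with seminorm $\min\{\rho,1/\rho\}^{1/2}N$.

Apply Propositions 4.1 and 4.2 to each scaled problem. Then (12), with a larger $C$, holds except with probability

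$$Cd^2\exp(Cd^{3/4})\,\eta^{-1/2}\exp(-\eta^2d/C_0).$$

This has the required size when $d\ge(C/\eta)^8$. Finally, $L'\subset L$ and $v\in L$ imply $\|P_{L'}e\|\le\|Pe\|$ and $\mathrm{dist}(e,\mathbb Ru)\le\mathrm{dist}(e,E)+\|Pe\|$. The dual case is symmetric. $\square$

The two remaining directions are removed by resampling the part of the noise on which the program does not depend.

**Theorem 4.1** *Assume (A1) and (A2). With high probability, every $\delta$-curved zero $z$ with $\|z\|\le1/\delta$ has $\kappa(z)\le C$, in each of the following cases:*

*(i) (A3) holds;*

*(ii) $f$ is a norm, $c$ has a density supported in the unit ball and is independent of $(\mathcal A,b)$, and only zeros with $\langle x,v\rangle\ge\delta$ are considered.*

**Proof.** Let $\eta=1/C$ be small, and let $\mathcal F$ be the event that some such zero has $\kappa(z)>16\eta^{-5}$.

(i) The map $r$, and hence $\mathcal F$, depends only on $(L,Pb,Qc)$. Fix a value of this triple in $\mathcal F$, an offending zero $z$, and a direction $e$ given by Lemma 2.1. Conditionally, $Qg_1$ and $Pg_2$ retain their normal laws, and

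$$u=Q(x-b_0)-\sigma Qg_1,\qquad v=P(y-c_0)-\sigma Pg_2.$$

Project $u$ onto $L^\perp\cap e^\perp$ and $v$ onto $L\cap e^\perp$. These spaces have dimension at least $\delta d-1$, and a shift only increases the norm of an isotropic normal vector in distribution. So with conditional probability at least $1/2$,

$$\mathrm{dist}(u,\mathbb Re),\ \mathrm{dist}(v,\mathbb Re)\ge\delta^2/2,\qquad\|u\|,\|v\|\le3/\delta. \tag{19}$$

Then $\mathrm{dist}(e,\mathbb Ru)=\mathrm{dist}(u,\mathbb Re)/\|u\|\ge\delta^3/6$, and likewise for $v$. For small enough $\eta$ this violates (18), applied with $\delta^3$ in place of $\delta$. Thus $\Pr(\mathcal F)$ is at most twice the failure probability in Proposition 4.3.

(ii) Condition on $(L,Pb,c)$ instead. The bounds on $u$ in (19) hold as before, and $\delta^2\le\|v\|\le2/\delta$. It remains to bound $\mathrm{dist}(v,\mathbb Re)$ from below when $e$ is dual $\eta$-flat.

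Since $f^*$ is the indicator function of the dual unit ball, flatness gives $0\le-t\langle x,e\rangle\le\eta^2t^2$ for some $t\in(0,\eta]$. Hence $|\langle x,e\rangle|\le\eta$ and

$$\delta\le\langle x,v\rangle\le\eta\|v\|+\mathrm{dist}(v,\mathbb Re)/\delta.$$

This gives the bound in (19), and we conclude as in (i). $\square$

## 5 Programs over orthogonally invariant matrix cones

Let $\mathcal X=\mathcal X_0\times\mathcal X_1\times\dots\times\mathcal X_\ell$ and $d_i:=\dim\mathcal X_i$. The space $\mathcal X_0$ is arbitrary. Each *block* $\mathcal X_i$, $i\ge1$, is of one of two types.

- *Rectangular:* $\mathbb R^{m_i\times n_i}$ with $m_i\le n_i$ and $n_i\ge2$. Its symmetries are $X\mapsto UXV^T$ with $U,V$ orthogonal. We let $s_k(X)$ be the $k$-th largest singular value.
- *Symmetric:* the traceless symmetric matrices of order $n_i\ge2$, with $m_i:=\lfloor n_i/2\rfloor$. Its symmetries are $X\mapsto UXU^T$. We let $s_k(X)$ be the $k$-th largest eigenvalue minus the $k$-th smallest.

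In both cases $m_in_i\le d_i$. We call $f$ *invariant* if it is unchanged by the symmetries of each block separately. This covers products of semidefinite cones of order at least two, second order cones of dimension at least three, and epigraphs of orthogonally invariant norms. Each such factor contributes one block and one coordinate of $\mathcal X_0$, namely the trace or the epigraph variable. Any other cone can be placed in $\mathcal X_0$.

For $0<\mu\le1/2$, say that block $i$ is *$\mu$-active* in $x$ if its component $X_i$ satisfies

$$s_{\lceil\mu m_i\rceil}(X_i)\ge\mu\sqrt{n_i/d}.$$

**Proposition 5.1** *Let $f$ be invariant and $\|z\|\le1/\delta$. If the blocks that are $\delta$-active in both $x$ and $y$ have total dimension at least $\delta d$, then $z$ is $1/C$-curved.*

**Proof.** For any product $T$ of block symmetries, the subgradient inequality at the point $T^{-1}(x+\xi)$ gives

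$$B(\xi)\ge\langle Ty-y,\ x+\xi\rangle. \tag{20}$$

With $\xi=0$, this forces equality in von Neumann's or Fan's inequality in every block. So $X_i$ and $Y_i$ have a simultaneous ordered singular value or eigenvalue decomposition [22]. We may assume that both are diagonal and ordered.

Consider a block that is active in both $x$ and $y$. Drop its index and put $k=\lceil\delta m\rceil$. We define a subspace $\mathcal T$ of matrices with zero diagonal. For each $W\in\mathcal T$ we then construct a skew operator $\mathcal G$, generating symmetries, such that

$$\mathcal GY=W,\qquad\|\mathcal G\|_2\le5\|W\|_2/s_k(Y). \tag{21}$$

*Case 1: a rectangular block, $Y=[\Sigma\ 0]$.* Let $\mathcal T$ consist of the matrices $[W_1\ W_2]$ in which $W_1$ is skew with $(W_1)_{ij}=0$ for $i,j>k$, and $W_2$ vanishes below row $k$. Then $\dim\mathcal T=kn-k(k+1)/2\ge kn/4$. Put

$$A:=\int_0^\infty\exp(-t\Sigma)\,W_1\exp(-t\Sigma)\,dt,\qquad A_2:=\Sigma^\dagger W_2,\qquad\mathcal GX:=AX+X\begin{bmatrix}A&A_2\\-A_2^T&0\end{bmatrix}.$$

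Then $\mathcal GY=[A\Sigma+\Sigma A\ \ \Sigma A_2]=W$. Split $W_1$ into its first $k$ rows and the rest, which lies in the first $k$ columns. This shows $\|A\|_2\le2\|W\|_2/s_k(Y)$. Also $\|A_2\|_2\le\|W\|_2/s_k(Y)$, and (21) follows.

*Case 2: a symmetric block.* Let $\mathcal T$ consist of the symmetric matrices supported on the upper right $k\times k$ corner $W_1$ and its transpose, so that $\dim\mathcal T=k^2$. Let $\Lambda_+,\Lambda_-$ be the leading and trailing $k\times k$ parts of $Y$. Let $A$ be the skew matrix with the same support and with upper right corner

$$-\int_0^\infty\exp(-t\Lambda_+)\,W_1\exp(t\Lambda_-)\,dt.$$

Then $\|A\|_2\le\|W\|_2/s_k(Y)$, and $\mathcal GX:=AX-XA$ satisfies (21).

In both cases $\dim\mathcal T_i\ge\delta^2d_i/C_0$. Let $\mathcal W$ be the set of $w\in\mathcal X$ whose components satisfy $W_i\in\mathcal T_i$ and $\|W_i\|_2\le\sqrt{n_i/d}$ in the jointly active blocks and vanish elsewhere. Each $w\in\mathcal W$ has $\|w\|^2\le2$ and $\langle w,x\rangle=0$. By (21) it equals $\mathcal Gy$ for a generator with $\|\mathcal G\|_2\le5/\delta$.

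Take $T=\exp(t\mathcal G)$ in (20). For $\|\xi\|\le1$ and all real $t$,

$$B(\xi)\ge t\langle w,\xi\rangle-\tfrac12t^2\|\mathcal G\|_2^2\|y\|\|x+\xi\|\ge t\langle w,\xi\rangle-Ct^2.$$

Hence $N_0(\xi):=\max_{w\in\mathcal W}\langle w,\xi\rangle$ satisfies $N_0(\xi)^2\le CB(\xi)$. The same argument for the invariant function $f^*$ gives $N_0(\zeta)^2\le CB^*(\zeta)$ for $\|\zeta\|\le1$. By (8), the seminorm $N:=N_0/C$ satisfies the inequality in Definition 2.1.

It remains to bound its mean. Let $H_i$ be the projection of $g$ onto $\mathcal T_i$, and test with $W_i=\sqrt{n_i/d}\,H_i/\|H_i\|_2$. Jensen's inequality gives $\mathbb E\|H_i\|_2\le C_0\sqrt{n_i/d}$. By the Cauchy–Schwarz inequality,

$$\mathbb EN_0(g)\ge\sum_i\sqrt{n_i/d}\ \frac{(\mathbb E\|H_i\|)^2}{\mathbb E\|H_i\|_2}\ge\sum_i\frac{\dim\mathcal T_i}{C_0d}\ge\frac{\delta^3}{C_0}.\qquad\square$$

We next show that the noise forces many blocks to be active.

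**Lemma 5.1** *Assume (A1) and (A2). There is $\mu=1/C$ such that, for $d\ge C$ and with probability at least $1-2^\ell\exp(-d/C)$, the following holds. For every $x\in b+L^\perp$ with $\|x\|\le1/\delta$, the blocks that are $\mu$-active in $x$ have total dimension greater than $p-d_0+\mu d$.*

**Proof.** Until $\mu$ is chosen, the constants $C$ in this proof do not depend on it. Let $\mathcal R$ be the closed cone of points with zero $\mathcal X_0$-component whose $i$-th block is a matrix of rank at most $2\mu m_i$, or the traceless part of one if the block is symmetric. Taking the traceless part of such a matrix retains at least half of its squared norm. Hence, for a Gaussian vector $g$ with blocks $G_i$,

$$\mathbb E\max_{w\in\mathcal R,\ \|w\|\le1}\langle g,w\rangle\le\Big(\sum_i4\mu m_i\,\mathbb E\|G_i\|_2^2\Big)^{1/2}\le C_0\sqrt\mu. \tag{22}$$

By Jensen's inequality, (22) also holds for any fixed orthogonal projection of $g$.

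In an inactive block, separate the $\lceil\mu m_i\rceil-1$ largest singular values. In the symmetric case, first subtract a middle eigenvalue and then separate that many eigenvalues at each end. This gives $x=x_1+x_2+x_3$, where $x_1$ lies in the sum of $\mathcal X_0$ and the active blocks, $x_2\in\mathcal R$, $\|x_1\|,\|x_2\|\le2/\delta$ and $\|x_3\|\le2\mu$.

There are $2^\ell$ possible sets of active blocks. So it suffices to fix a subspace $V$ with $\dim V\le p+\mu d$ and to show that, with high probability, $\|Pw\|>2\mu$ for all $w$ in

$$S:=\{x_1+x_2-b\mid x_1\in V,\ x_2\in\mathcal R,\ \|x_1\|,\|x_2\|\le2/\delta\}.$$

Each estimate below holds uniformly on $S$, except with probability $C_0\exp(-\mu d/C_0)$. Put $\widehat P:=I-P_V$, which has rank at least $\delta d/2$. By (22),

$$-\langle\widehat Pg_1,w\rangle=\sigma\|\widehat Pg_1\|^2+\langle\widehat Pg_1,b_0-x_2\rangle\ge\delta^2/4-C\sqrt\mu.$$

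Also $\|g_1\|\le2$ and $\|w\|\le C$. For small $\mu$ it follows that $\|\widehat Pw\|\ge\delta^2/16$, and so $\|w\|-\|P_Vw\|\ge1/C$.

Now condition on $g_1$ and apply Lemma 2.2 to $\mathcal A$ and $S$. We have $\|g''\|\ge\sqrt\alpha-\sqrt\mu$ and

$$\langle g',w\rangle=\langle P_Vg',w\rangle+\langle\widehat Pg',x_2-b\rangle\le\sqrt\alpha\,\|P_Vw\|+C\sqrt\mu.$$

Therefore $3\|Pw\|\ge\|\mathcal Aw\|\ge1/C-C\sqrt\mu$. This exceeds $6\mu$ when $\mu$ is a suitable power of $\delta$. $\square$

**Theorem 5.1** *Assume (A1)–(A3), and let $f$ be invariant. With high probability, every zero $\bar z$ with $\|\bar z\|\le1/\delta$ satisfies $\kappa(\bar z)\le C$, provided that one of the following holds:*

*(i) $d_0+\ell\le d/C$;*

*(ii) $\ell=1$ and $d_0\le\min\{p,q\}$;*

*(iii) the blocks that are $\delta$-active in both $\bar x$ and $\bar y$ have total dimension at least $\delta d$.*

**Proof.** Case (iii) follows from Proposition 5.1 and Theorem 4.1(i).

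In the other cases apply Lemma 5.1 to $\bar x\in b+L^\perp$ and, with $L$ and $L^\perp$ exchanged, to $\bar y\in c+L$. With high probability, the $\mu$-active blocks of $\bar x$ and of $\bar y$ have total dimensions greater than $p-d_0+\mu d$ and $q-d_0+\mu d$, respectively. All blocks together have dimension $d-d_0$.

In case (i), the jointly active blocks therefore have total dimension at least $2\mu d-d_0\ge\mu d$. In case (ii), the only block is jointly active and has dimension at least $d/2$. So (iii) holds with $\mu$ in place of $\delta$. $\square$

For a single cone or norm, the bound on $\|\bar z\|$ can be proved as well. Let $f_0$ be a normalized orthogonally invariant norm, with dual norm $f_0^\circ$. Then

$$\|X\|_*/\sqrt m\le f_0(X),\ f_0^\circ(X)\le\sqrt m\,\|X\|_2. \tag{23}$$

The lower bound for $f_0$ follows by averaging the cyclic shifts of the singular values. The one for $f_0^\circ$ follows by testing against $U[I_m\ 0]V^T$. The upper bounds are their duals.

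Define $|w|$ to be $\|X\|_*/\sqrt m$ on $\mathbb R^{m\times n}$, $|t|+\|X\|_*/\sqrt m$ on $\mathbb R\times\mathbb R^{m\times n}$, and $\|X\|_*/\sqrt n$ on the symmetric matrices $\mathcal S^n$. Then $|w|\le2\|w\|$. The following is the classical low-$M^*$ estimate [16] for these norms.

**Lemma 5.2** *Under (A1), on each of these three spaces, with high probability $\|w\|\le C|w|$ for all $w\in L\cup L^\perp$.*

**Proof.** The dual norm of a Gaussian vector is at most $C_0$ with probability at least $1/2$. So with high probability $\langle g',w\rangle\le C_0|w|+\sqrt\delta/4$ for all unit vectors $w$, and $\|g''\|\ge3\sqrt\delta/4$. Lemma 2.2 gives $\|\mathcal Aw\|+C_0|w|\ge\sqrt\delta/3$ on the unit sphere. This proves the assertion for $L^\perp$, and the case of $L$ is symmetric. $\square$

**Corollary 5.1** *Assume (A1)–(A3). Let $f$ be the indicator function of $\mathcal K$, where either $\mathcal K=\mathcal S^n_+$ and $x^\circ=I/\sqrt n$, or $\mathcal K=\operatorname{epi}f_0$ and $x^\circ=(1,0)$. With high probability the following implication holds: if*

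$$b-\delta x^\circ\in\mathcal K\quad\text{and}\quad-c-\delta x^\circ\in\mathcal K^*,$$

*then $r$ has a unique zero $\bar z$, and $\|\bar z\|\le C$ and $\kappa(\bar z)\le C$.*

**Proof.** The primal and dual problems are strictly feasible, so a KKT pair exists. From $\langle x,y\rangle=0$ and $\langle x-b,y-c\rangle=0$ we get, with high probability,

$$\delta\langle x^\circ,x\rangle+\delta\langle x^\circ,-y\rangle\le\langle-c,x\rangle+\langle b,-y\rangle=-\langle b,c\rangle\le9.$$

On $\mathcal K\cup\mathcal K^*$ we have $|w|\le2\langle x^\circ,w\rangle$; for the norm cones this follows from (23). Hence $|x-b|,|y-c|\le C$, and Lemma 5.2 gives $\|\bar z\|\le C$. Now apply Theorem 5.1(ii). $\square$

The hypothesis holds with probability tending to one when, for example, $b_0=-c_0=x^\circ$ and $\delta\le\sigma\le1/4$.

Our last error bound needs neither a perturbed objective nor any hypothesis on the solution. It covers the first two examples of Section 1.

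**Theorem 5.2** *Assume (A1) and (A2). Let $f$ be any normalized orthogonally invariant norm on $\mathcal X=\mathbb R^{m\times n}$, and let $c=0$. With high probability $r$ has a unique zero $\bar z$, and*

$$\|\bar z\|\le C,\qquad\min\{\|z-\bar z\|,1\}\le C\|r(z)\|\quad\forall\,z\in\mathcal X.$$

*The constant is independent of $m$, $n$, $f$ and $b_0$.*

**Proof.** First let $c=\tau c'$, where $c'$ is uniform in the unit ball and independent of $(\mathcal A,b)$, and $0<\tau\le1/(C\sqrt m)$. By (23), $f^\circ(c)\le1/2$, so the objective is coercive and a KKT pair exists. For any such pair, $f^\circ(y)\le1$ and $\langle x,y\rangle=f(x)$.

With high probability $\|b\|\le3$, and Lemma 5.2 and (23) give in turn

$$\|v\|\le Cf^\circ(y-c)\le C,\qquad\tfrac12f(x)\le\langle x,v\rangle=\langle b,v\rangle\le C,\qquad\|u\|\le C(f(x)+\|b\|)\le C.$$

Thus $\|z\|\le C$. By Lemma 5.1, the single block is $\mu$-active in $x$. Therefore

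$$\langle x,v\rangle\ge\tfrac12f(x)\ge\frac{\|x\|_*}{2\sqrt m}\ge\frac{\mu^2}{2}.$$

In particular $\|v\|\ge1/C$. By Lemma 5.2 and the smallness of $\tau$, we get $\|y\|_*\ge\sqrt m/C$. For $k=\lceil\mu'm\rceil$,

$$\|y\|_*\le\sqrt{\mu'm}\,\|y\|+m\,s_k(y).$$

So the block is $\mu'$-active in $y$ for a suitable $\mu'=1/C$. Proposition 5.1 and Theorem 4.1(ii) now give $\kappa(z)\le C$. None of the constants, including those in the probability, depends on $\tau$.

Finally take $\tau_j\to0$. With probability at least $1-\exp(-d/C)$, the conclusion holds for infinitely many $j$. Along a subsequence the corresponding zeros converge to a point $\bar z$ with $\|\bar z\|\le C$. The residuals converge uniformly to the residual for $c=0$. Hence $r(\bar z)=0$, and (5) passes to the limit. $\square$

## 6 Convergence of augmented Lagrangian methods

Besides (4) we consider two methods with a multiplier $\lambda\in\mathbb R^p$. The first is the linearized method of [8], which solves no linear systems:

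$$x^{k+1}=\Pi(x^k+c+\mathcal A^*\lambda^k),\qquad\lambda^{k+1}=\lambda^k-\mathcal A(2x^{k+1}-x^k-b). \tag{24}$$

The second is the augmented Lagrangian method for the dual of (1), with exact inner solves [26, 31]. With $\Pi_\beta$ the proximal mapping of $\beta f$, it reads

$$x^{k+1}=\Pi_\beta\big(x^k+\beta(c+\mathcal A^*\lambda^{k+1})\big),\qquad\lambda^{k+1}\text{ chosen so that }\mathcal Ax^{k+1}=\mathcal Ab. \tag{25}$$

Passing from an error bound to linear rates is standard. We give the argument to show how the constants enter.

**Proposition 6.1** *Let $r(\bar z)=0$, $\kappa(\bar z)\le\kappa$ and $\|\bar z\|,\|c\|\le R$, where $R\ge1$. Suppose that the singular values of $\mathcal A$ lie in $[\nu,1/2]$. Start each method at the origin.*

*(i) The iterates of (4) satisfy $\|z^k-\bar z\|^2\le(1-(\kappa R)^{-2})^kR^2$.*

*(ii) The iterates of (24) satisfy $\|x^k-\bar x\|^2\le C_0(R/\nu)^2\big(1-\nu^6/(C_0\kappa^2R^2)\big)^k$.*

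*(iii) If $\beta\ge2\kappa R$, any iterates of (25) satisfy $\|x^k-\bar x\|\le(\kappa/\beta)^kR$.*

*(iv) If $\beta\ge1$ and $\Pi$ is differentiable at $\bar z$, the Newton matrix $\mathcal A\,\Pi_\beta'(\bar x+\beta\bar y)\mathcal A^*$ of the inner equation in (25) has spectral condition number at most $\beta\kappa^2/\nu^2$.*

**Proof.** (i) By (6), $\|z^{k+1}-\bar z\|^2\le\|z^k-\bar z\|^2-\|r(z^k)\|^2$. So $\|z^k-\bar z\|\le R$, and (5) gives $\|r(z^k)\|\ge\|z^k-\bar z\|/(\kappa R)$.

(ii) Put $w=(x,\lambda)$, and define $\bar\lambda$ by $\mathcal A^*\bar\lambda=\bar y-c$. As observed in [18], (24) is the proximal point method for the monotone operator $w\mapsto(\partial f(x)-c-\mathcal A^*\lambda,\ \mathcal A(x-b))$ in the metric

$$M=\begin{bmatrix}I&\mathcal A^*\\\mathcal A&I\end{bmatrix},\qquad\tfrac12I\preceq M\preceq\tfrac32I.$$

With $\Delta_k:=\|w^{k+1}-w^k\|$, this gives

$$\|w^{k+1}-\bar w\|_M^2\le\|w^k-\bar w\|_M^2-\Delta_k^2/2.$$

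Let $z=x^k+c+\mathcal A^*\lambda^k$. Then $\|z-\bar z\|\le C_0R/\nu$, and $r(z)=P(x^{k+1}-b)+Q(x^k-x^{k+1})$ has norm at most $3\Delta_k/\nu$. By (5), $\|z-\bar z\|\le C_0\kappa R\nu^{-2}\Delta_k$. Moreover,

$$\|x^k-\bar x\|\le\Delta_k+\|z-\bar z\|,\qquad\nu\|\lambda^k-\bar\lambda\|\le\|z-\bar z\|+\|x^k-\bar x\|.$$

Hence $\|w^k-\bar w\|\le C_0\kappa R\nu^{-3}\Delta_k$, and the rate follows.

(iii) The point $y^{k+1}:=c+\mathcal A^*\lambda^{k+1}+(x^k-x^{k+1})/\beta$ lies in $\partial f(x^{k+1})$. Monotonicity gives $\langle x^k-x^{k+1},x^{k+1}-\bar x\rangle\ge0$. Hence

$$\|r(x^{k+1}+y^{k+1})\|\le\|x^k-x^{k+1}\|/\beta\le\|x^k-\bar x\|/\beta\le1/(2\kappa).$$

Now (5) gives $\|x^{k+1}-\bar x\|\le(\kappa/\beta)\|x^k-\bar x\|$.

(iv) For $h\in L$ we have $Jh=(P-Q)Dh$. So (5) yields

$$\langle h,Dh\rangle\ge\|Dh\|^2=\|Jh\|^2\ge\|h\|^2/\kappa^2.$$

The map $z\mapsto x+\beta y$ is a bi-Lipschitz bijection, and $\Pi_\beta(x+\beta y)=x$. Therefore $\Pi_\beta'(\bar x+\beta\bar y)=D(D+\beta(I-D))^{-1}$, which lies between $D/\beta$ and $I$. $\square$

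Under (A1), with high probability the singular values of $\mathcal A/6$ lie in $[\delta/24,1/2]$. Under (A1)–(A3), formula (9) shows that almost surely $\Pi$ is differentiable at every zero. This gives the following.

**Corollary 6.1** *Replace $\mathcal A$ by $\mathcal A/6$. With high probability, at every zero covered by Theorem 5.1, Corollary 5.1 or Theorem 5.2, each of the methods (4), (24) and (25) (the last with $\beta\ge C$), started at the origin, comes within $\varepsilon\le1/2$ of $\bar x$ in at most $C\log(1/\varepsilon)$ iterations. In the first two settings, the Newton matrix of Proposition 6.1(iv) has condition number at most $C\beta$.*

For the spectral and nuclear norms, their epigraphs and the semidefinite cone, evaluating $\Pi$ takes one singular value or eigenvalue decomposition per block [12]. In the customary count this is $O(d^{3/2})$ operations. So for fixed $\delta$, method (24) uses $O(pd\log(1/\varepsilon))$ operations on these problems, which is linear in the size of the matrix $\mathcal A$.

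## 7 Conclusions

Under Gaussian constraints the cones of [12] fall into two classes. Bounded solutions over the polyhedral cones become ill-conditioned as the dimension grows. Bounded solutions over large orthogonally invariant cones have a dimension-free error bound, and augmented Lagrangian methods find them in a number of iterations that does not depend on the size of the matrices. The proof uses only the symmetries of the cones, so it includes the Ky Fan cones proposed in [12] and SDP.

The results are limited to dense Gaussian operators, a number of constraints proportional to the dimension, and noisy data. We have not tried to optimize the power of $1/\delta$ in $C$. It remains open whether similar bounds hold for entry sampling operators or for $p=o(d)$ in general.

## 8 Appendix

**Proof of Proposition 2.1:** Put $\epsilon:=d^{-1/4}$. For any symmetric $P$ with $0\preceq P\preceq I$, define $J(P)$ by the last expression in (7). Its symmetric part is positive semidefinite, so its eigenvalues have nonnegative real parts. Therefore $\det(J+\epsilon I)>0$ and

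$$|\det J|\le\det(J+\epsilon I),\qquad\|(J+\epsilon I)^{-1}\|_2\le1/\epsilon.$$

The function $\phi(P):=\log\det(J(P)+\epsilon I)$ has derivative $H\mapsto\mathrm{Tr}[(J+\epsilon I)^{-1}H(2D-I)]$. It is thus Lipschitz in the Frobenius norm, with constant $\sqrt d/\epsilon$.

Fix an orthonormal basis, and let $P_S$ be the coordinate projector for $S\subseteq\{1,\dots,d\}$. The matrix $J(P_S)+\epsilon I$ takes its rows in $S$ from $D+\epsilon I$ and its other rows from $I-D+\epsilon I$. Multilinearity of the determinant gives

$$\sum_S\det(J(P_S)+\epsilon I)=(1+2\epsilon)^d.$$

All terms are positive. Average over the basis and keep only the sets of size $p$. For a uniform projector $P^0$ of rank $p$, Jensen's inequality then gives

$$\exp(\mathbb E\,\phi(P^0))\le\mathbb E\exp\phi(P^0)\le(1+2\epsilon)^d\binom dp^{-1}. \tag{26}$$

A $\Lambda$-Lipschitz function $F$ of a Haar element of $SO(d)$ satisfies $\mathbb E\exp(t(F-\mathbb EF))\le\exp(C_0t^2\Lambda^2/d)$ [24, Chapter 5]. As a function of the rotation generating $P^0$, $\phi$ has $\Lambda=2\sqrt d/\epsilon$. So

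$$\mathbb E\exp(2\phi(P^0))\le\exp(C_0/\epsilon^2)\exp(2\,\mathbb E\,\phi(P^0)). \tag{27}$$

It remains to impose the conditions involving $e_1,e_2$. Choose uniform unit vectors $e_1^0$ in the kernel of $P^0$ and $e_2^0$ in its range. Some product $U$ of at most two reflections, depending only on these vectors, maps $(e_1^0,e_2^0)$ to $(e_1,e_2)$. Then $P:=UP^0U^T$ has the law in the statement, and $\|P-P^0\|\le2\|U-I\|\le8$. Hence

$$|\det J(P)|\le\exp\phi(P)\le\exp(8\sqrt d/\epsilon)\exp\phi(P^0).$$

Combine this with (26) and (27). Each of $d\epsilon$, $\epsilon^{-2}$ and $\sqrt d/\epsilon$ is at most $d^{3/4}$, which gives the asserted bound. $\square$
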